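# Sharp limits to the tuning of forward splitting integrators for modified Hamiltonian Monte Carlo methods at low temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Modified Hamiltonian Monte Carlo (MHMC) methods accept or reject a trajectory according to the change in a truncated modified Hamiltonian. The Modified Adaptive Integration Approach (MAIA) tunes a two-stage integrator so that this change is small for harmonic oscillators. We determine how far such tuning can be taken by palindromic splitting integrators with positive coefficients and any number of stages. Our criterion is the worst-case rejection rate near a nondegenerate minimum of the potential, in the low-temperature limit, for integration legs whose length may grow like the square root of the inverse temperature. Fermi resonances survive in this limit and expose an error that the harmonic model cannot detect. For truncation order $k$, the best possible order of this rejection rate in the step size is $2k-2$ if $k\equiv2\pmod 4$ and $2k-4$ if $k\equiv0\pmod4$. The lower bound holds at every stable step size and, at equal cost, is uniform in the number of stages. For the case $k=4$ used by MAIA we also find the optimal constant as the step size tends to zero. MAIA exceeds it by a factor $1.887\ldots$, so further stages can lengthen the step per force evaluation by about 17% and no more.

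## Introduction

MHMC methods [1, 2] sample with respect to a modified Hamiltonian $\tilde H^{[k]}$, which a symplectic integrator conserves to order $k$. Akhmatskaya, Fernández-Pendás, Radivojević and Sanz-Serna [3] proposed to adapt the integrator to this objective. Their algorithm, MAIA, selects the two-stage scheme that minimizes a bound for the expected error in $\tilde H^{[4]}$ on harmonic oscillators. The strategy originates in Ref. [4], and three-stage schemes for MHMC were developed in Ref. [5]. It is natural to ask how much is left to gain from more stages.

For *forward* integrators, whose coefficients are all positive, there is a classical obstruction: neither the order [6, 7] nor the effective order [8] can exceed two. Chin [9] and Beauchard, Busnot Laurent and Marbach [10] established further barriers for schemes supplemented with commutator flows. Those results concern the cancellation of all error terms up to a given order. They do not settle the present question, because MHMC keeps the low-order terms in $\tilde H^{[k]}$ and only needs the later ones to be small. We are not aware of a sharp bound for that problem that allows any number of stages.

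In this paper we give such bounds in the low-temperature limit, where harmonic tuning might be expected to be exact. We show that it is not exact when the legs are long enough for normal modes to exchange energy. In that limit we identify the optimal order for every $k$ and the optimal constant for $k=4$.

Several ingredients are borrowed. Chin and Scuro [11] studied the exact modified Hamiltonian and phase error of the harmonic oscillator, and Clark and Kennedy [12] tuned integrators on anharmonic modified Hamiltonians. We treat the phase as a conformal map, following Marchenko and Ostrovskii [13]. We also use resonant averaging [14] and the idea of processing [15].

## Modified Hamiltonian Monte Carlo methods

We work in mass-weighted coordinates, with $H=\frac12|\mathbf p|^2+U(\mathbf q)$ and $\mathbf q,\mathbf p\in\mathbb R^D$. A *forward $r$-stage integrator* $\psi$ is a palindromic composition of $2r+1$ alternating drifts and kicks,

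$$\mathbf q\mapsto\mathbf q+a_s\Delta t\,\mathbf p,\qquad \mathbf p\mapsto\mathbf p-b_s\Delta t\,\nabla U(\mathbf q),$$

with $a_s,b_s>0$ and $\sum a_s=\sum b_s=1$. A step costs $r$ force evaluations. The family used by MAIA has kicks $b,1-2b,b$ and drifts $\frac12,\frac12$.

For an oscillator of frequency $\omega$, put $h=\omega\Delta t$ and $x=h^2$. A step acts on $(\omega q,p)$ through a polynomial matrix

$$M(h)=\begin{pmatrix}A&B\\C&A\end{pmatrix},\qquad A^2-BC=1.$$

We call $\psi$ *stable on $(0,\tilde h)$* if $|A|\le1$ there, and we write $\tilde x=\tilde h^2$. The *phase* $\theta(h)$ is the analytic solution of $\cos\theta=A$ with $\theta\sim h$ at the origin. Where $\sin\theta\ne0$, the step is the exact flow of $\frac12(P_*p^2+Q_*\omega^2q^2)$, with

$$P_*(x)=\frac{\theta B}{h\sin\theta},\qquad Q_*(x)=-\frac{\theta C}{h\sin\theta},\qquad P_*Q_*=F(x):=\frac{\theta^2}{h^2}.\tag1$$

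We consider smooth potentials with a minimum at the origin and Hessian $\operatorname{diag}(\omega_i^2)$, where $0<h_i=\omega_i\Delta t<\tilde h$. Let $k=2d+2$, with $d\ge0$ an integer. A *modified Hamiltonian of type $k$* assigns to each such $U$ a smooth function $\tilde H$ whose Taylor expansion at the origin, apart from a constant, begins with

$$\tilde H_0=\frac12\sum_{i=1}^D\left(P(h_i^2)p_i^2+Q(h_i^2)\omega_i^2q_i^2\right).\tag2$$

Here $P$ and $Q$ are any real polynomials of degree at most $d$ that are positive on $[0,\tilde x)$. The usual truncation $\tilde H^{[k]}$ corresponds to the Taylor polynomials of $P_*$ and $Q_*$. In the notation of Ref. [3], $\tilde H^{[4]}$ has $P=1+2\lambda x$ and $Q=1+2\mu x$.

Since $e^{-\beta\tilde H}$ need not be integrable, we restrict it to a fixed small ball on which $\tilde H-\tilde H(0)$ is comparable to $\tilde H_0$. Let $\tilde\pi$ be the resulting probability density. At stationarity, a leg of $L$ steps is rejected with probability

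$$\operatorname{rej}(U,\beta,L)=1-\int\min\{\tilde\pi,\tilde\pi\circ\psi^L\}=\mathrm{TV}(\tilde\pi,\tilde\pi\circ\psi^L),$$

where TV denotes total variation distance. This probability does not depend on the momentum update.

As $\beta\to\infty$, the anharmonic forces have relative size $\beta^{-1/2}$ and need of the order of $\sqrt\beta$ steps to act. We therefore define

$$\mathcal R(U)=\sup_{T>0}\ \limsup_{\beta\to\infty}\ \max_{1\le L\le T\sqrt\beta}\operatorname{rej}(U,\beta,L),\qquad \mathcal R_D=\sup_U\mathcal R(U).\tag3$$

The *low-temperature rejection rate* $\mathcal R_D$ depends on $\psi$, $P$, $Q$ and $\tilde h$, but not on the ball. Like the objective of MAIA, it is a worst case over frequencies and leg lengths. Integrators are compared at equal cost by fixing $\tilde h/r$.

## Limits of adaptive integration

All proofs are given in the Supporting Information.

### Energy exchange between modes

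For a harmonic oscillator, the expected value of $\beta\Delta\tilde H$ is bounded, for all $L$, by [3]

$$\rho=\frac12\left(\tilde\chi-\tilde\chi^{-1}\right)^2,\qquad \tilde\chi^2=\frac{P_*/Q_*}{P/Q}.\tag4$$

This expression sees only the ratio $P/Q$. Forward integrators can make it vanish to arbitrarily high order at $h=0$ (section S5), so the harmonic model has no order barrier.

Now couple two modes whose phases satisfy $\theta_2=2\theta_1$ by a term $q_1^2q_2$. At this Fermi resonance the modes exchange a fixed fraction of their energy, however weak the coupling. If $I_1,I_2$ are their actions, the integrator approximately conserves $\theta_1I_1+\theta_2I_2$. The Metropolis test, however, weights $I_i$ by $h_i\sqrt{PQ(h_i^2)}$. The product $PQ$ must therefore be nearly proportional to $F$. For forward integrators $F$ is severely constrained.

**Proposition 1.** *Let $\psi$ be a forward $r$-stage integrator, stable on $(0,\tilde h)$. Every Taylor coefficient of $\theta$ at zero is at least the corresponding coefficient of $2r\arcsin(h/2r)$, the phase of $r$ Verlet steps of length $\Delta t/r$. Moreover,*

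$$F(x)=\int\frac{d\sigma(t)}{1-tx}\tag5$$

*for a probability measure $\sigma$ on $[0,1/\tilde x]$.*

### Modified Hamiltonians of any order

Define

$$n_k=\begin{cases}2k-2,&k\equiv2\pmod4,\\ 2k-4,&k\equiv0\pmod4.\end{cases}$$

Thus $k=2,4,6,8$ give $n_k=2,4,10,12$.

**Theorem 1.** *For each even $k\ge2$ there is $c_k>0$ with the following property. For every $D\ge2$, every $r$, every forward $r$-stage integrator stable on $(0,\tilde h)$ and every modified Hamiltonian of type $k$,*

$$\mathcal R_D\ge c_k\min\left\{1,\sqrt D\,(\tilde h/r)^{n_k}\right\}.$$

The coefficients of $\psi$, $P$ and $Q$ may be adapted in any way to $D$ and $\tilde h$. Keeping $\mathcal R_D<c_k$ always requires $r/\tilde h>D^{1/(2n_k)}$.

**Theorem 2.** *For each even $k\ge2$ there are a forward integrator and a constant $C_k$ such that, with the truncation $\tilde H^{[k]}$,*

$$\mathcal R_D\le C_k\sqrt D\,\tilde h^{n_k}$$

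*for all $D$ and all $\tilde h$ below a threshold independent of $D$.*

The dependence on $k$ modulo 4 has an algebraic cause. The product $PQ$ has degree up to $2d$, so one may hope to match $F$ through that degree. By (5), however, the Taylor polynomial of $F$ of degree $2d$ has no real zero. It splits into two real factors of degree $d$ only when $d$ is even. Consequently tuning cannot raise the order for $\tilde H^{[4]}$, whereas for $\tilde H^{[6]}$ it raises the order from 6 to 10.

### MAIA and e-MAIA

For $k=4$ only the constant can be improved. Let $b_0=0.23090\ldots$ be the real root of $12b^3-10b^2+6b-1$.

**Theorem 3.** *Fix $D\ge2$ and use the truncation $\tilde H^{[4]}$. There is a constant $0<J_D\le D$, depending only on $D$, for which the following hold as $\tilde h\to0$.*

*(a) For each fixed $r$, uniformly over forward $r$-stage integrators,*

$$\mathcal R_D\ge\left(\tfrac3{640}-o(1)\right)J_D\,(\tilde h/r)^4.$$

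*(b) For each $\varepsilon>0$ there is a forward integrator, with some number $r$ of stages, such that for all sufficiently small $\tilde h$,*

$$\mathcal R_D\le\left(\tfrac3{640}+\varepsilon\right)J_D\,(\tilde h/r)^4.$$

*(c) The two-stage integrator selected by MAIA, which minimizes $\max_{0<h<\tilde h}\rho$, has*

$$\mathcal R_D=\left(\tfrac3{640}\kappa+o(1)\right)J_D\,(\tilde h/2)^4,\qquad \kappa=\tfrac{256}9(20b_0^2-1)=1.887\ldots$$

Part (a) covers any adaptive choice of coefficients, including the one made by the extended algorithm e-MAIA [3]. At a given small rejection rate, the largest possible gain over MAIA in step length per force evaluation is $\kappa^{1/4}=1.172\ldots$

The harmonic prediction is quite different. MAIA achieves $\rho=O(\tilde h^{12})$, and hence, by Pinsker's inequality, a harmonic rejection rate $O(\tilde h^6)$. Part (c) shows that arbitrarily weak anharmonic forces can remove the two extra orders.

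## Conclusions

For forward integrators, the low-temperature rejection rate (3) has optimal order $n_k$. With the fourth-order modified Hamiltonian and small steps, MAIA is within about 17% of the best step length per force evaluation. With the sixth-order one, tuning can gain four orders. To obtain such gains, the design must control the product $PQ$ as well as the ratio that enters (4).

These statements concern a worst case, and the resonant potentials depend on the integrator and the step size. The upper bounds are not claimed at a fixed temperature. The integrators in Theorems 2 and 3(b) come from an existence proof and may have many stages. We have not analysed the importance weights or the cost of the momentum update.

# Supporting Information

We scale time so that $\Delta t=1$.

## S1 The phase of a forward integrator

We use Nevanlinna's representation [16]. Suppose that $f$ is analytic in the upper half-plane with nonnegative imaginary part, and that it continues analytically with real values across an open interval containing zero. If $f(0)=0$, then

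$$f(y)=\alpha y+\int\left(\frac1{t-y}-\frac1t\right)d\varsigma(t),\tag{S1}$$

where $\alpha\ge0$ and $\varsigma$ is a positive measure carried by the complement of that interval.

*Proof of Proposition 1.* Let $\operatorname{Im}h>0$ and $(y,p)\in\mathbb C^2\setminus\{0\}$. A drift increases $\operatorname{Im}(y\bar p)$ by $a_s|p|^2\operatorname{Im}h$, and a kick increases it by $b_s|y|^2\operatorname{Im}h$. A full step therefore increases it strictly, so $M(h)$ has no eigenvalue of modulus one. Hence

$$A(h)\notin[-1,1]\quad\text{for nonreal }h.\tag{S2}$$

Consider the plane slit along the real half-lines $|h|\ge\tilde h$. It is simply connected, and by (S2) and stability all zeros of $1-A^2$ in it have even order. Thus $1-A^2$ has an analytic square root asymptotic to $h$ at zero. The equation $e^{\mathrm i\theta}=A+\mathrm i\sqrt{1-A^2}$ then defines $\theta$ on the slit plane. This function is odd and is real on $(-\tilde h,\tilde h)$. By (S2), $\operatorname{Im}\theta>0$ when $\operatorname{Im}h>0$.

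The polynomial $A$ has some degree $n\le r$ in $x$. By (S2), for real $\phi$,

$$A(h)-\cos\phi=c\prod_{j=1}^n\left(x_j(\phi)-h^2\right),\qquad x_j(\phi)\ge0,$$

with $c$ independent of $\phi$. In the upper half-plane,

$$\operatorname{Im}\theta=\frac1\pi\int_0^\pi\log|2\cos\theta-2\cos\phi|\,d\phi.$$

We take harmonic conjugates and use $\operatorname{Re}\theta=0$ on the imaginary axis. This gives

$$\operatorname{Re}\theta=-\frac1\pi\int_0^\pi\sum_{j=1}^n\operatorname{Arg}\left(x_j(\phi)-h^2\right)d\phi.$$

It follows that $|\operatorname{Re}\theta|<r\pi$, and that $\theta$ maps the first quadrant into itself.

The first fact shows that $w=2r\sin(\theta/2r)$ maps the upper half-plane into itself. By (S1), its Taylor coefficients of odd index are nonnegative. Also $w$ is odd and $w'(0)=1$. Since $\theta=2r\arcsin(w/2r)$ near zero and $\arcsin$ has nonnegative coefficients, the comparison with Verlet follows.

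The second fact shows that $x\mapsto\theta(\sqrt x)^2$ maps the upper half-plane into itself. This function is analytic off $[\tilde x,\infty)$. Applying (S1) and inverting the integration variable gives (5), with $\alpha$ becoming an atom at zero. The total mass is $F(0)=1$. ∎

We record three consequences. First, $\theta'\ge1$ on $[0,\tilde h)$, since the Taylor series converges there.

Second, let $F_m=\int t^m d\sigma$ be the coefficient of $x^m$ in $F$, and let $\vartheta_5$ be that of $h^5$ in $\theta$. Then

$$v_mr^{-2m}\le F_m\le\tilde x^{-m},\qquad \vartheta_5\ge\frac3{640r^4},\tag{S3}$$

where $v_m>0$ is the value of $F_m$ for one Verlet step.

Third, $P_*$ and $Q_*$ are positive wherever $\sin\theta\ne0$. Indeed, put $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. Differentiating the product of shears gives $M'=MJ\Sigma$ with $\Sigma$ symmetric positive semidefinite. Taking traces yields

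$$2\theta'=\frac h\theta\left(P_*\Sigma_{11}+Q_*\Sigma_{22}\right).$$

The left-hand side is positive, and $P_*$ and $Q_*$ have the same sign by (1).

## S2 The low-temperature limit

Write $\theta_i=\theta(h_i)$, and let $U_3$ be the cubic Taylor term of $U$. We impose the following condition.

**(N)** All $\sin\theta_i$ are nonzero. Whenever $q_iq_jq_l$ occurs in $U_3$, with the indices in any order, $\theta_i+\theta_j+\theta_l\notin2\pi\mathbb Z$ and $\theta_i+\theta_j-\theta_l\notin2\pi\mathbb Z\setminus\{0\}$.

Condition (N) is automatic if $\theta(\tilde h)<2\pi/3$.

Introduce the canonical complex coordinates

$$z_i=\frac{\chi_iq_i+\mathrm ip_i/\chi_i}{\sqrt2},\qquad \chi_i^2=\frac{\theta_i}{P_*(h_i^2)}.$$

The linear part of $\psi$ becomes $\Lambda:z_i\mapsto e^{-\mathrm i\theta_i}z_i$, the time-one flow of $H_*=\sum\theta_i|z_i|^2$. In these coordinates

$$\tilde H_0=\sum_i\theta_i\left(\frac Q{Q_*}(h_i^2)\,(\operatorname{Re}z_i)^2+\frac P{P_*}(h_i^2)\,(\operatorname{Im}z_i)^2\right).\tag{S4}$$

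Let $\gamma\propto e^{-\tilde H_0}$ be the corresponding Gaussian density.

Let $\mathbf q^{[s]}(z)$ be the position at kick $s$ of the linearized step, and put $W=\sum_sb_sU_3(\mathbf q^{[s]})$. Let $\bar W$ collect the monomials of $W$ in $z,\bar z$ that are invariant under $\Lambda$. By (N), these are of the form $z_iz_j\bar z_l$ with $\theta_i+\theta_j=\theta_l$, or conjugates of such monomials. The Hamiltonian flow $\Phi_T$ of $\bar W$ therefore conserves $H_*$, exists for all time and commutes with the flow of $H_*$.

Finally, let $\mathbb T$ be the closure of $\{\Lambda^n:n\ge0\}$, a compact group of rotations.

**Lemma S1.** *Under (N),*

$$\mathcal R(U)=\sup_{T\ge0,\ \Lambda'\in\mathbb T}\mathrm{TV}\left(\gamma,\gamma\circ\Lambda'\circ\Phi_T\right).\tag{S5}$$

*Proof.* Put $\epsilon=\beta^{-1/2}$ and $\psi_\epsilon(z)=\epsilon^{-1}\psi(\epsilon z)$. Write $X_W$ for the Hamiltonian vector field of $W$. On bounded sets,

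$$\psi_\epsilon=\Lambda\circ(\mathrm{id}+\epsilon X_W)+O(\epsilon^2).$$

Solving monomial by monomial, we can write $W=\bar W+Z\circ\Lambda-Z$ with $Z$ a real cubic polynomial. In the variable $z-\epsilon X_Z(z)$, the step becomes $\Lambda\circ\Phi_\epsilon+O(\epsilon^2)$. The map $\Lambda$ is an isometry commuting with $\Phi$, and $\Phi$ conserves the positive definite form $H_*$. Gronwall's inequality therefore gives

$$\psi_\epsilon^L=\Lambda^L\circ\Phi_{\epsilon L}+O(\epsilon),$$

uniformly on bounded sets and for $L\le T/\epsilon$.

The rescaled density $\tilde\pi$ converges to $\gamma$ in $L^1$ by dominated convergence. Since $\psi_\epsilon$ preserves volume,

$$\operatorname{rej}=1-\int\min\{\gamma,\gamma\circ\psi_\epsilon^L\}+o(1).$$

The integrand is at most $\gamma$, so we may replace $\psi_\epsilon^L$ by $\Lambda^L\circ\Phi_{\epsilon L}$ with a further uniform error $o(1)$. The powers of $\Lambda$ visit each nonempty open subset of $\mathbb T$ with bounded gaps. Hence every pair $(\Lambda',T)$ can be approximated by $(\Lambda^L,\epsilon L)$, which proves (S5). ∎

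We also need the coefficients of $\bar W$. Let $u_s(h)$ be the first component, at kick $s$, of the complex harmonic solution that starts from the eigenvector $(1,-\mathrm i\sin\theta/B)$. Then

$$q_i^{[s]}=\frac{\sqrt2}{\chi_i}\operatorname{Re}\left(u_s(h_i)z_i\right).$$

A term $c\,q_iq_jq_l$ with $\theta_i+\theta_j=\theta_l$ thus contributes to $\bar W$ a positive multiple of

$$c\,\Gamma\operatorname{Re}(z_iz_j\bar z_l),\qquad \Gamma=\sum_sb_s\,u_s(h_i)u_s(h_j)\overline{u_s(h_l)}.\tag{S6}$$

Here $\Gamma$ is real, because reversibility gives $u_{s'}=e^{-\mathrm i\theta}\bar u_s$ for the mirror image $s'$ of kick $s$. Moreover, $\Gamma\to1$ as the frequencies tend to zero.

**Lemma S2.** *If $\theta(\tilde h)<2\pi/3$, then $\mathcal R_D\le\sqrt D\,\eta$, where*

$$\eta=\sup_{0<x<\tilde x}\left(\left|\log\frac P{P_*}\right|+\left|\log\frac Q{Q_*}\right|\right).$$

*Proof.* The maps in (S5) preserve $\gamma_*\propto e^{-H_*}$, so $\mathcal R(U)\le2\,\mathrm{TV}(\gamma,\gamma_*)$. Two centred normal laws with variance ratio $e^u$ have Hellinger affinity $(\cosh(u/2))^{-1/2}\ge e^{-u^2/16}$. Affinities multiply over coordinates, and $\mathrm{TV}^2\le1-\text{affinity}^2$. Hence $\mathrm{TV}(\gamma,\gamma_*)^2\le D\eta^2/8$. ∎

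## S3 Fermi resonances

For $0<h_1<h_2<\tilde h$ with $\theta_2=2\theta_1$, define

$$v=\frac12\log\frac{(PQ/F)(h_2^2)}{(PQ/F)(h_1^2)}.$$

Let $\delta$ be the smaller of $1$ and the supremum of $|v|$ over all such pairs.

**Lemma S3.** *There is an absolute constant $c>0$ such that $\mathcal R_D\ge c\min\{1,\sqrt D\,\delta\}$ for all $D\ge2$.*

*Proof.* Assume $\delta>0$. The quantity $v$ is continuous in $\theta_1$ and tends to zero with it. So $\delta/2<|v|<1$ on some open interval of values of $\theta_1$.

Since $\theta'\ge1$, the variable $h$ is an analytic function of $\theta$. The coefficient $\Gamma$ in (S6) for the indices $(1,1,2)$ is therefore meromorphic in $\theta_1$ along $[0,\theta(\tilde h)/2)$. It equals $1$ at zero, so its zeros and poles are isolated. Choose $\theta_1$ in the above interval with $\theta_1/\pi$ irrational and $\Gamma$ finite and nonzero. Near the origin, set

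$$U=\tfrac12\left(h_1^2q_1^2+h_2^2q_2^2\right)+\Gamma q_1^2q_2.$$

Condition (N) holds, and $\bar W$ is a positive multiple of $\operatorname{Re}(z_1^2\bar z_2)$. The group $\mathbb T$ consists of all maps $(z_1,z_2)\mapsto(e^{\mathrm i\phi}z_1,e^{2\mathrm i\phi}z_2)$.

Rescale $z$ and $T$ by constants, which does not affect (S5). By (S4) and (1), we may assume that $\bar W=\operatorname{Re}(z_1^2\bar z_2)$ and

$$\tilde H_0=\sum_{i=1}^2\Omega_i\left(e^{y_i}(\operatorname{Re}z_i)^2+e^{-y_i}(\operatorname{Im}z_i)^2\right),\qquad\Omega_1=1,\quad\Omega_2=2e^v,$$

for some real $y_1,y_2$.

Put $\tau=\mathcal R(U)$. For each $i$, the group $\mathbb T$ contains a quarter turn of $z_i$, which changes the variance of $\operatorname{Re}z_i$ by the factor $e^{2y_i}$. Hence $\tau\ge c\min\{1,|y_i|\}$.

Let $\gamma^\circ$ be the Gaussian obtained by setting $y_1=y_2=0$. Then

$$\mathrm{TV}(\gamma,\gamma^\circ)\le C\min\{1,|y_1|+|y_2|\}\le C'\tau.$$

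By the triangle inequality, for every $T\ge0$,

$$\mathrm{TV}(\gamma^\circ,\gamma^\circ\circ\Phi_T)\le(1+2C')\tau.\tag{S7}$$

All these constants are absolute.

The flow $\Phi$ conserves $|z_1|^2+2|z_2|^2$ but not $|z_2|^2$. Fix, once and for all, a time $T$ at which $|z_2|^2\circ\Phi_T\not\equiv|z_2|^2$. The left-hand side of (S7) is then a continuous function of $v$ alone, and it is positive for $v\ne0$. Divided by $|v|$, it tends as $v\to0$ to

$$\mathbb E\left||z_2|^2\circ\Phi_T-|z_2|^2\right|>0,$$

the expectation being taken at $v=0$. It is therefore at least $c|v|$ on $[-1,1]$. This proves $\tau\ge c\delta$.

For general $D$, take $N=\lfloor D/2\rfloor$ uncoupled copies of this system. If $D$ is odd, add a harmonic oscillator of frequency $h_1$. Theorem 1 of Ref. [17] gives, for any two probability laws $\gamma_1,\gamma_2$,

$$\mathrm{TV}(\gamma_1^{\otimes N},\gamma_2^{\otimes N})\ge0.17\min\left\{1,\sqrt N\,\mathrm{TV}(\gamma_1,\gamma_2)\right\}.$$

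Applying this in (S5) completes the proof. ∎

## S4 Proof of Theorem 1

Let $m=n_k/2$. Thus $m=2d+1$ for even $d$, and $m=2d$ for odd $d$. We shall prove

$$\delta\ge c_k\tilde x^mF_m.\tag{S8}$$

The theorem then follows from (S3) and Lemma S3. Since $\tilde x^mF_m\le1$, we may assume $\delta<1$, so that $|v|\le\delta$ for every resonant pair. Constants in this section depend only on $k$.

**Factorization.** We can write

$$PQ=(1-\xi x)\Pi(x),\qquad\deg\Pi\le m-1,\qquad\xi\le1/\tilde x.$$

If $d$ is even, or if $\deg P<d$, take $\xi=0$. Otherwise $P$ has odd degree, and we take for $1/\xi$ one of its real zeros, which lies outside $[0,\tilde x)$. In particular, $\xi<0$ can occur only for even $m$.

**Upper bound for a divided difference.** Define $x_0=\tilde x/2$ and $\theta(\sqrt{x_{j+1}})=\theta(\sqrt{x_j})/2$. By (5), $F$ is nondecreasing and lies in $[1,2]$ on $[0,x_0]$. Hence

$$x_j/4\le x_{j+1}\le x_j/2.$$

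The nodes $x_0,\dots,x_m$ and their mutual distances are thus at least $c\tilde x$. It also follows that $1-\xi x_j\ge c(1+|\xi|\tilde x)$.

Multiplying $PQ$ by a positive constant does not change $\delta$, so we arrange that $PQ(x_0)=F(x_0)$. Consecutive nodes form resonant pairs, whence $|PQ(x_j)-F(x_j)|\le C\delta$ for $j\le m$. The divided difference of $\Pi$ of order $m$ vanishes. Therefore

$$(1+|\xi|\tilde x)\left|[x_0,\dots,x_m]\frac{F(x)}{1-\xi x}\right|\le C\delta\,\tilde x^{-m}.\tag{S9}$$

**Lower bound for the same divided difference.** Partial fractions give

$$[x_0,\dots,x_m]\frac1{(1-tx)(1-\xi x)}=\frac{\Xi(t)-\Xi(\xi)}{t-\xi},\qquad\Xi(t)=\prod_{j=0}^m\frac t{1-tx_j},$$

where the quotient is a derivative if $t=\xi$. Let $0\le t\le1/\tilde x$. We claim that

$$(1+|\xi|\tilde x)\,\frac{\Xi(t)-\Xi(\xi)}{t-\xi}\ge2^{-m-1}t^m.\tag{S10}$$

If $\xi\ge0$, the quotient is at least $t^m$, because $\Xi(t)=t^{m+1}+\cdots$ has nonnegative coefficients.

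If $\xi<0$, then $m+1$ is odd and

$$\Xi(t)-\Xi(\xi)\ge t^{m+1}+\left(\frac{|\xi|}{1+|\xi|\tilde x}\right)^{m+1}.$$

For $|\xi|\le t$, the first term shows that the quotient is at least $t^m/2$. For $|\xi|>t$, the second term bounds the left-hand side of (S10) below by

$$\frac12\left(\frac{|\xi|}{1+|\xi|\tilde x}\right)^m\ge\frac12\left(\frac t{1+t\tilde x}\right)^m\ge\frac12\left(\frac t2\right)^m.$$

This proves (S10). Integrating it against $\sigma$ and comparing with (S9) gives (S8). ∎

## S5 Construction of forward integrators

The aim of this section is to prescribe the ratio $P_*/Q_*$ to any finite order while keeping all coefficients positive.

Fix $K\ge1$ and compute with matrix entries modulo $h^{2K+2}$. The shears

$$\begin{pmatrix}1&ah\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\-bh&1\end{pmatrix},\qquad a,b\in\mathbb R,$$

generate a connected, simply connected nilpotent Lie group $\mathcal G$. Its Lie algebra consists of all traceless matrices that vanish at $h=0$ and have even diagonal and odd off-diagonal entries. In particular, $\mathcal G$ contains $N_S=\operatorname{diag}(S,1/S)$ for every series $S(x)=1+O(x)$.

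Let $\mathcal S$ be the semigroup generated by the shears with $a,b>0$. Krener's theorem [18] states that the set reached by positive-time flows of a bracket-generating family of vector fields has nonempty interior. Thus the interior $\mathcal S^\circ$ is nonempty, and it is stable under multiplication by $\mathcal S$ on either side.

The next argument is of a kind familiar in the theory of Lie semigroups [19].

**Lemma S4.** *If $g\in\mathcal S^\circ$ and $Y\in\mathcal G$, then $Yg^n$ and $g^nY$ belong to $\mathcal S^\circ$ for all large $n$.*

*Proof.* We prove this for any open subsemigroup of a connected, simply connected nilpotent group, by induction on the nilpotency class. The trivial group starts the induction.

Apply the induction hypothesis in the quotient by the last nontrivial term of the lower central series. It gives $Yg^{n_0}=Y_0\exp\zeta$ for some $n_0$, with $Y_0\in\mathcal S^\circ$ and $\zeta$ central. For all large $n$,

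$$Yg^{n_0+n}=Y_0\left(g\exp(\zeta/n)\right)^n\in\mathcal S^\circ.$$

The other product is treated in the same way. ∎

Write

$$[t;P,Q]=\exp\left(th\begin{pmatrix}0&P\\-Q&0\end{pmatrix}\right)$$

for series $P,Q$ with constant term $1$. Then

$$N_S[t;P,Q]N_S^{-1}=[t;S^2P,S^{-2}Q].\tag{S11}$$

Suppose that a palindromic product of positive shears equals $[t;P,Q]$. Its drift coefficients and its kick coefficients both sum to $t$. Dividing them by $t$ and merging adjacent shears of the same kind gives a forward integrator with

$$P_*(x)\equiv P(x/t^2),\qquad Q_*(x)\equiv Q(x/t^2)\pmod{x^{K+1}}.\tag{S12}$$

The map $Y\mapsto Y^\dagger=\operatorname{diag}(1,-1)\,Y^{-1}\operatorname{diag}(1,-1)$ reverses a product of shears, and $N_S^\dagger=N_S^{-1}$. Choose $g_0\in\mathcal S^\circ$. Appending a shear if necessary, we may assume that its two coefficient sums are equal. Then $g=g_0g_0^\dagger$ is palindromic and lies in $\mathcal S^\circ$. By (1), it has the form $[t_0;P_0,Q_0]$.

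For any $S$ and large $n$, Lemma S4 shows that

$$(N_Sg^n)(N_Sg^n)^\dagger=[2nt_0;S^2P_0,S^{-2}Q_0]\tag{S13}$$

is a palindromic product of positive shears. Taking $S^4=Q_0/P_0$ gives $P_*\equiv Q_*$ modulo $x^{K+1}$. For $\tilde H^{[4]}$ the harmonic bound (4) is then $O(h^{4K+4})$, which justifies the statement following (4).

*Proof of Theorem 2.* Take $K=m=n_k/2$. The Taylor polynomial of $P_0Q_0$ of degree $m-1$ can be written as $PQ$, where $P$ and $Q$ are real, have constant term $1$ and have degree at most $d$. There are two cases.

- For even $d$, we have $m-1=2d$. The polynomial is a product of $d$ real factors of degree at most two, and we divide them equally between $P$ and $Q$.
- For odd $d$, we have $m-1=2d-1$. There are $d-1$ such factors, which we divide equally, and one further factor of degree at most one.

Choose $S^2=P/P_0$ in (S13). The result is $[2nt_0;P,Q+O(x^m)]$. By (S12), we obtain a forward integrator whose $P_*$ and $Q_*$ differ by $O(x^m)$ from polynomials of degree at most $d$. As $m>d$, these polynomials are the truncations that define $\tilde H^{[k]}$. Thus $\eta=O(\tilde h^{2m})$, and Lemma S2 applies. ∎

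## S6 Proof of Theorem 3

Write $P_*=1+P_1x+P_2x^2+\cdots$, and similarly for $Q_*$. Put $E_\pm=(P_2\pm Q_2)/2$. Comparing coefficients in $P_*Q_*=(\theta/h)^2$ and using (S3), we find

$$E_+=\vartheta_5+\frac{(P_1-Q_1)^2}8\ge\frac3{640r^4}.\tag{S14}$$

**The constant $J_D$.** For $\nu\in(0,1)^D$, let $\mathbb E_\nu$ denote expectation under $\gamma_\nu\propto\exp(-\sum\nu_i|z_i|^2)$, and define

$$G_+=\sum_i\nu_i^5|z_i|^2,\qquad G_-=\sum_i\nu_i^5\operatorname{Re}(z_i^2).$$

Set

$$J_D=\sup\ \tfrac12\,\mathbb E_\nu\left|G_+\circ\Phi-G_+\right|.$$

The supremum runs over $\nu$ and over the time-one flows $\Phi$ of all real linear combinations of the functions $\operatorname{Re}(z_iz_j\bar z_l)$ with $\nu_i+\nu_j=\nu_l$. These flows preserve $\gamma_\nu$, so $J_D\le\sup_\nu\mathbb E_\nu G_+\le D$. Taking $\nu_2=2\nu_1$ shows that $J_D>0$.

**Expansion of the rejection rate.** We claim that

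$$E_+J_D\tilde h^4-O(\tilde h^6)\le\mathcal R_D\le\left(E_+J_D+|E_-|D\right)\tilde h^4+O(\tilde h^6).\tag{S15}$$

For fixed $r$ and $D$, the remainders are uniform over forward integrators, whose coefficients lie in a bounded set.

For small $\tilde h$, condition (N) holds and all coefficients $\Gamma$ in (S6) are real and nonzero. Put $\nu_i=\theta_i/\theta(\tilde h)$ and multiply $z$ by $\theta(\tilde h)^{1/2}$. As $U$ and $T$ vary, the pairs $(\nu,\Phi_T)$ range over exactly the family that defines $J_D$.

Since $h_i^4=\tilde h^4\nu_i^4(1+O(\tilde h^2))$, formula (S4) becomes

$$\tilde H_0=\sum_i\nu_i|z_i|^2-\tilde h^4G+O(\tilde h^6)\sum_i\nu_i|z_i|^2,\qquad G=E_+G_+-E_-G_-.$$

It follows that $\gamma=\gamma_\nu\left(1+\tilde h^4(G-\mathbb E_\nu G)\right)+O(\tilde h^6)$ in $L^1$. The variables $\sqrt{\nu_i}z_i$ show that this is uniform in $\nu$. Each map $\Psi=\Lambda'\circ\Phi_T$ in (S5) preserves volume and $\gamma_\nu$. Therefore

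$$\mathrm{TV}(\gamma,\gamma\circ\Psi)=\tfrac12\tilde h^4\,\mathbb E_\nu|G\circ\Psi-G|+O(\tilde h^6).$$

The upper bound in (S15) follows from $|G_-|\le G_+$ and $G_+\circ\Lambda'=G_+$.

For the lower bound, consider the rotations $z_i\mapsto e^{-\mathrm i\nu_it}z_i$. They commute with $\Psi$ and preserve both $\gamma_\nu$ and $G_+$. The long-time average of $G_-$ along them is zero. Jensen's inequality and Fatou's lemma thus give

$$\mathbb E_\nu|G\circ\Psi-G|\ge E_+\,\mathbb E_\nu|G_+\circ\Phi_T-G_+|.$$

This proves (S15).

**Part (a)** follows from (S14) and (S15).

**Part (b).** Use the construction of section S5 with $K=2$, and let $V\in\mathcal S$ be one Verlet step. By (S11), choose $S_1$ so that $N_{S_1}VN_{S_1}^{-1}$ has the same ratio $P/Q$ as $g$. These two elements then commute. Choose also $S_2^4=Q_0/P_0$.

By Lemma S4, we can fix $n_0$ such that

$$Y=(N_{S_2}g^{n_0})(g^{n_0}N_{S_1})\in\mathcal S.$$

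For every $n$, the palindromic product $YV^nY^\dagger$ equals $\exp(\Theta(h)J)$, where

$$\Theta(h)=4n_0t_0h\sqrt{P_0Q_0}+2n\arcsin(h/2).$$

It has $r=n+O(1)$ stages and coefficient sums $t=n+4n_0t_0$. After the rescaling (S12), we have $P_*\equiv Q_*$ modulo $x^3$. Hence

$$E_-=0,\qquad E_+=\vartheta_5=\frac{3n/640+O(1)}{t^5}.$$

Thus $r^4E_+\to3/640$ as $n\to\infty$, and (S15) proves the assertion.

**Part (c).** The two-stage family has [3]

$$A=1-\frac x2+\frac{b(1-2b)x^2}4,\qquad \frac Bh=1-\frac{(1-2b)x}4,$$

$$-\frac Ch=1-b(1-b)x+\frac{b^2(1-2b)x^2}4.$$

Substitute these in (1), using

$$\frac\theta{\sin\theta}=1+\frac{1-A}3+\frac{2(1-A)^2}{15}+\cdots.$$

The result is

$$P_2=\frac{20b^2-1}{120},\qquad P_2-Q_2=\frac{f(b)}{24},\qquad f(b)=12b^3-10b^2+6b-1.$$

By (4), $\rho=f(b)^2h^8/1152+O(h^{10})$, uniformly for $0\le b\le1/2$. Since $f$ is strictly increasing, the parameter selected by MAIA tends to $b_0$ as $\tilde h\to0$. This remains true if the interval $(0,\tilde h)$ is enlarged by a fixed safety factor, as in Ref. [3].

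Consequently $E_-\to0$ and $E_+\to(20b_0^2-1)/120$. Inserting these limits in (S15) and writing $\tilde h^4=16(\tilde h/2)^4$ gives

$$\kappa=\frac{640}3\cdot\frac{16(20b_0^2-1)}{120}=\frac{256}9(20b_0^2-1).\qquad∎$$
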